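\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Qe}{Q_{\mathrm{edge}}}
\newcommand{\Qn}{Q_{\mathrm{node}}}
\newcommand{\cc}{\textsf{Crowd-ER}}

\title{Tight Query Bounds for the First Heuristics of\\ Crowdsourced Entity Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crowdsourced entity resolution partitions $n$ records into $k$ entities by asking people about pairs of records, guided by a noisy similarity matrix. Mazumdar and Saha gave upper bounds on the number of questions asked by the two standard heuristics, edge ordering and node ordering. We determine the expected cost of edge ordering up to absolute constants, for all cluster sizes and all similarity densities. The estimate holds even for the excess over the $n-k+\binom k2$ questions that no algorithm can avoid. If the similarity has a concave ROC curve $\rho$, the cost on the worst clustering is $\Theta(n+k^2/\rho(k/n))$. We also sharpen the bound for node ordering, and prove it for the data-dependent order that this heuristic uses. The logarithmic factors in the earlier estimates disappear, and the comparison of the heuristics changes. Whenever matching pairs have stochastically larger similarities, edge ordering costs at most a constant times as much as node ordering, and it can be cheaper by a factor $\Omega(\sqrt n/\log n)$.
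\end{abstract}

\section{Introduction}

A database assembled from several sources usually describes the same object more than once. Entity resolution (ER) is the problem of finding these repetitions. Software can assign a similarity score to every pair of records, but the scores are too unreliable to settle the matter. People judge such pairs much better, at a price for every question.

In the language of clustering, a set of $n$ elements has a hidden partition into $k$ clusters. An oracle, standing for the crowd, tells us whether two chosen elements share a cluster. Some answers follow from others by transitivity, so the order of the questions determines their number. The similarity scores are used to choose this order.

\medskip\noindent{\bf Motivating example.}
Take the records ($r_1$)~\textsf{NYC}, ($r_2$)~\textsf{New York City} and ($r_3$)~\textsf{Newark}, and go through the three pairs from the most similar to the least. If $(r_1,r_2)$ comes first or second, two answers imply the third. A question is wasted only if $r_1$ and $r_2$ both look more like $r_3$ than like each other. In a large instance the waste depends on how all the partial clusters merge over time. We will see that, up to a constant factor, it can still be read off from simple comparisons of this kind.

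\medskip
The strategy in the example is the \emph{edge ordering} algorithm of Wang et al.~\cite{wang}. Vesdapunt et al.~\cite{ves} showed that on adversarial scores it can be a factor $\Omega(n)$ from optimal. They proposed \emph{node ordering}, which inserts the elements one at a time and never asks more than $nk$ questions. Firmani et al.~\cite{fss} began the study of these strategies beyond the worst case.

Mazumdar and Saha~\cite{ms} analyzed both heuristics when the scores are independent, with density $f_g$ inside clusters and $f_r$ across clusters. Let $n_1,\dots,n_k$ be the cluster sizes, and let $L_{g,r}(t)$ be the probability that one sample of $f_r$ exceeds $t$ samples of $f_g$. Their main theorems bound the expected number of queries of edge ordering by
\begin{equation}\label{eq:oldedge}
n+\min_{1\le s\le n}\Big[\binom k2s^2+n\sum_{i=1}^k\sum_{\ell=s}^{n_i}\ell\,L_{g,r}\Big(\binom\ell2\Big)\Big],
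\end{equation}
and that of node ordering by
\begin{equation}\label{eq:oldnode}
n+\sum_{i=1}^k\sum_{s=1}^{n_i}\min\{k,(n-n_i)L_{g,r}(s)\}.
\end{equation}
For their test model Dist-1, recalled in Section~\ref{sec:ill}, they deduce $O(nk\log\frac nk)$ for edge ordering and $O(nk)$ for node ordering. For their model Dist-2 they deduce $O(n+k^2\log n/\epsilon)$ for both. To our knowledge these remain the best bounds for the heuristics in this model. No matching lower bounds for general densities were given. Also, the derivation of \eqref{eq:oldnode} treats the insertion order as independent of the scores, although the algorithm computes it from them.

Other work concerns different algorithms or questions. In \cite{ms2}, Mazumdar and Saha designed algorithms within a logarithmic factor of a lower bound expressed by the Hellinger divergence. Without any scores, a round-robin algorithm of Jayapaul et al.~\cite{jmrs} spends $O(\min\{n_i,n_j\})$ queries between clusters $i$ and $j$; see also \cite{dgj}. Gui and Shen~\cite{gs} study how a wrong answer spreads under transitive inference.

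\medskip\noindent{\bf Contributions.}
Our main result, Theorem~\ref{thm:edge}, replaces \eqref{eq:oldedge} by an explicit expression that is both an upper and a lower bound, up to absolute constants, on every instance. The improvement over \eqref{eq:oldedge} can be a factor $\Omega(\sqrt n/\log n)$. For node ordering, Theorem~\ref{thm:node} refines \eqref{eq:oldnode} to a bound that is tight for the worst fixed insertion order, and shows that it also holds, up to a constant, for the order computed from the scores.

Three consequences follow. First, when matching pairs have stochastically larger scores, edge ordering is never worse than node ordering by more than a constant factor, while the converse fails by a polynomial factor. Second, the logarithms above can be removed. For Dist-2 both heuristics are therefore optimal in the worst case, up to a constant. Third, the cost of the heuristics is not governed by the Hellinger divergence, as was suggested in \cite{ms}. For a concave ROC curve, the worst-case cost of edge ordering depends on one number, the true positive rate of the score at false positive rate $k/n$.

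All our bounds concern expectations, and the constants are not optimized. For node ordering with its data-dependent order, our upper and lower bounds match in the worst case for both test models, but not on every instance.

\section{System model and algorithms}

\subsection{The problem \cc}

The set $V=[n]$ is partitioned into clusters $V_1,\dots,V_k$ of sizes $n_1\ge\dots\ge n_k\ge1$. To exclude trivial cases, let $k\ge2$ and $n\ge3$. As in \cite{ms}, a pair of elements is \emph{green} if it lies in one cluster and \emph{red} otherwise. Each unordered pair has a similarity $w_{uv}\in[0,1]$. The similarities are independent, with density $f_g$ for green pairs and $f_r$ for red pairs. The distribution functions are $F_g$ and $F_r$. We say that \emph{$f_g$ dominates $f_r$} if $F_g\le F_r$ everywhere. This is assumed only where stated.

An algorithm sees the similarities, but not $k$ or the clusters. A query reveals the color of a pair. In the problem \cc, the algorithm must continue until the answers determine the partition. The green answers must then connect every cluster, and there must be a red answer between every two clusters. So every run makes at least
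\[
Q_0=n-k+\binom k2=\Theta(n+k^2)
\]
queries. All constants in asymptotic notation are absolute, and $0^0=1$.

\subsection{The two heuristics}

\noindent{\bf Edge ordering \cite{wang}.}
Process all pairs by decreasing similarity. Call the connected components of the green answers received so far \emph{groups}. Skip a pair if its ends lie in one group, or in two groups already joined by a red answer. Otherwise query it. The number of queries is $\Qe$.

\medskip\noindent{\bf Node ordering \cite{ves}.}
Insert the elements by decreasing row sum $S_v=\sum_{u\ne v}w_{uv}$. To insert $v$, go through the earlier elements $u$ by decreasing $w_{uv}$, and query $(u,v)$ unless the group of $u$ has already been ruled out for $v$. Stop at the first green answer. If there is none, $v$ starts a new group. The number of queries is $\Qn$, and $\Qn\le nk$.

\medskip
Ties have probability zero. Both algorithms query exactly $n-k$ green pairs, so only the red queries need to be counted.

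\section{The information theoretic benchmark}\label{sec:lb}

We measure the heuristics against the following known bound. It is used only in statements about optimality. Write $\cH^2=\frac12\int(\sqrt{f_g}-\sqrt{f_r})^2$.

\begin{theorem}[{Mazumdar and Saha \cite[Theorem 2]{ms2}}]\label{thm:lb}
Every randomized algorithm for \cc\ makes $\Omega(n+\min\{nk,k^2/\cH^2\})$ queries in expectation on some partition of $[n]$ into $k$ clusters.
\end{theorem}

The statement in \cite{ms2} assumes $\cH^2\le1/18$; for larger values the bound $Q_0$ suffices. For distributions on a finite set of fixed size, \cite[Theorem 1]{ms2} gives a Las Vegas algorithm that makes $O(n\log n+\min\{nk,k^2\log n/\cH^2\})$ queries with high probability.

\section{Main results: Tight analysis of the heuristics}

Let $R_1,R_2,\dots$ and $G_1,G_2,\dots$ be independent samples of $f_r$ and $f_g$. Our bounds use a two-parameter version of $L_{g,r}$:
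\[
L(s,t)=\Pr\Big(\max_{\ell\le s}R_\ell>\max_{\ell\le t}G_\ell\Big)
=\int_0^1 sF_r(z)^{s-1}F_g(z)^tf_r(z)\,dz .
\]
Here $L(s,0)=1$ for $s\ge1$, and $L(0,t)=0$. The function $L$ is nondecreasing and subadditive in $s$, it is nonincreasing in $t$, and $L(1,t)=L_{g,r}(t)$. For positive integers $a,b$ put
\begin{align*}
\Delta(a,b)={}&\big[ab\,L(1,a+b-2)-L(ab,a+b-2)\big]\\
&+\big[a\,L(b,a-1)-L(ab,a-1)\big]+\big[b\,L(a,b-1)-L(ab,b-1)\big].
\end{align*}
Each bracket is nonnegative by subadditivity. Finally, let
\[
\Delta=\sum_{i<j}\Delta(n_i,n_j),\qquad
\Phi=\sum_{i<j}n_j\,L(n_i,n_j-1),\qquad
\Lambda=\sum_{j=1}^k\sum_{i\ne j}\sum_{t=0}^{n_j-1}L(n_i,t).
\]
The $(i,j)$ term of $\Phi$ is the expected number of elements of the smaller cluster $V_j$ whose most similar partner in $V_i\cup V_j$ lies in $V_i$.

\begin{theorem}[Edge ordering]\label{thm:edge}
For all densities and all cluster sizes,
\begin{equation}\label{eq:main}
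\tfrac13\,\Delta\le \E\Qe-Q_0\le100\,\Delta .
\end{equation}
If $f_g$ dominates $f_r$, then
\begin{equation}\label{eq:phi}
n-k+\Phi\le\E\Qe\le Q_0+120\,\Phi,
\end{equation}
so that $\E\Qe=\Theta(n+k^2+\Phi)$, and also
\begin{equation}\label{eq:nk}
\E\Qe\le n-k+2\sum_{i<j}n_j\le nk .
\end{equation}
\end{theorem}

We prove this in Section~\ref{sec:edge}.

\begin{theorem}[Node ordering]\label{thm:node}
The following hold for all densities and all cluster sizes.
\begin{enumerate}
\item[(a)] Suppose the elements are inserted in an order fixed in advance. The maximum over such orders of the expected number of red queries lies between $\Lambda/2$ and $\Lambda$.
\item[(b)] For the order by row sums, $\E\Qn\le3n+36\,\Lambda$.
\item[(c)] If $f_g$ dominates $f_r$, then $\E\Qn\ge n-k+\Phi/2$.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:node}. Since $\sum_{i\ne j}L(n_i,t)\le\min\{k,(n-n_j)L_{g,r}(t)\}$, the terms of $\Lambda$ with $t\ge1$ add up to at most the double sum in \eqref{eq:oldnode}. The terms with $t=0$ add up to $k(k-1)$ and pay for the first element of each cluster. A term of this order is missing from \eqref{eq:oldnode}, and is needed because $\Qn\ge Q_0$.

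Combining \eqref{eq:phi} with part (c) and $\Qn\ge Q_0$ compares the algorithms on each instance.

\begin{corollary}\label{cor:comp}
If $f_g$ dominates $f_r$, then $\E\Qe\le241\,\E\Qn$ for all cluster sizes.
\end{corollary}

Some hypothesis is necessary. With two clusters of size $n/2$ and all red scores above all green scores, $\Qe\ge n^2/4$ while $\Qn\le2n$.

We next maximize over the cluster sizes. For $q\in[0,1]$ let $z_q$ be the least $z\in[0,1]$ with $1-F_r(z)\le q$. The \emph{ROC curve} of the similarity is $\rho(q)=1-F_g(z_q)$. It is nondecreasing, with $\rho(1)=1$. Domination is equivalent to $\rho(q)\ge q$ for all $q$, so it holds whenever $\rho$ is concave. Concavity holds, for example, when the likelihood ratio $f_g/f_r$ is nondecreasing.

\begin{theorem}[Worst cluster sizes]\label{thm:worst}
Let $m=\lfloor n/k\rfloor$, and let the maxima on the left range over all partitions of $[n]$ into $k$ clusters. If $f_g$ dominates $f_r$, then
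\[
\max\E\Qe=\Theta\Big(n+k^2\max_{1\le b\le m}b\,L(m,b-1)\Big).
\]
If $\rho$ is concave, then
\[
\max\E\Qe=\Theta\Big(n+\frac{k^2}{\rho(k/n)}\Big).
\]
\end{theorem}

We prove this in Section~\ref{sec:worst}.

\subsection{Illustration: the two $\epsilon$-biased models}\label{sec:ill}

The following models are those of \cite{ms}. Both have concave ROC curves. The estimates of $L$ that we need for them are in the Appendix.

\medskip\noindent{\bf Dist-1.}
Let $0\le\epsilon\le1/2$. The density $f_g$ equals $1-\epsilon$ on $[0,\frac12)$ and $1+\epsilon$ on $[\frac12,1]$, and $f_r=2-f_g$. Here $\cH^2=1-\sqrt{1-\epsilon^2}$. The case $\epsilon=0$ is uniform noise.

\medskip\noindent{\bf Dist-2.}
Let $0<\epsilon<1/2$. The density $f_g$ is uniform on $[\epsilon,1]$, and $f_r$ is uniform on $[0,1-\epsilon]$. Here $\cH^2=\delta$, where $\delta=\epsilon/(1-\epsilon)$.

\begin{proposition}[Uniform noise and Dist-1]\label{prop:d1}
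For Dist-1, $\E\Qe=\Theta(\sum_j j\,n_j)$ and $\E\Qe\le nk$. On the worst cluster sizes, both heuristics make $\Theta(nk)$ queries in expectation.
\end{proposition}

\begin{proof}
By \eqref{eq:Ld1}, $\Phi\ge\frac1{3e^2}\sum_j(j-1)n_j$. The first two claims now follow from \eqref{eq:phi} and \eqref{eq:nk}. For the last one, take sizes as equal as possible and use Corollary~\ref{cor:comp}.
\end{proof}

\begin{proposition}[Dist-2]\label{prop:d2}
For Dist-2, on the worst cluster sizes, both heuristics make $\Theta(n+\min\{nk,k^2/\epsilon\})$ queries in expectation. This is optimal up to a constant among all algorithms for \cc. Moreover, for all cluster sizes,
\begin{equation}\label{eq:d2}
\E\Qe\le Q_0+120\sum_{i<j}n_j(1-\delta)^{n_j-1}.
\end{equation}
\end{proposition}

\begin{proof}
We have $\rho(k/n)=\Theta(\epsilon+k/n)$, so Theorem~\ref{thm:worst} gives the worst case of edge ordering. Corollary~\ref{cor:comp} transfers the lower bound to node ordering. By \eqref{eq:Ld2}, $L(s,t)\le(1-\delta)^t$. Hence $\Lambda\le k^2/\delta$, and the upper bound for node ordering follows from Theorem~\ref{thm:node}(b) and $\Qn\le nk$. The same estimate in \eqref{eq:phi} gives \eqref{eq:d2}. Optimality is Theorem~\ref{thm:lb}.
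\end{proof}

Take $k=\lfloor\sqrt n\rfloor$, and fix positive parameters for the two models so that their Hellinger divergences agree. The worst-case cost of either heuristic is $\Theta(n^{3/2})$ for Dist-1 and $\Theta(n)$ for Dist-2. So $\cH^2$ does not determine it. For Dist-1, rounding the scores to $\{0,1\}$ preserves $\cH^2$, and the algorithm of \cite{ms2} then needs only $O(n\log n)$ queries with high probability. Both heuristics are thus far from optimal there.

Although the heuristics have the same worst case for Dist-2, they can differ greatly on a given instance.

\begin{proposition}[Separation]\label{prop:sep}
Take $k=m$ clusters of size $m$, so that $n=m^2$, and Dist-2 with $\epsilon=(\ln m)/m$. As $m\to\infty$,
\[
\E\Qe=O(n),\qquad \E\Qn=\Omega(n^{3/2}/\log n).
\]
On this instance the bound \eqref{eq:oldedge} is also $\Omega(n^{3/2}/\log n)$.
\end{proposition}

The proof is at the end of Section~\ref{sec:node}. The gap is nearly the largest possible, since $\Qn/\Qe\le nk/Q_0=O(\sqrt n)$ always.

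\section{Analysis of edge ordering: proof of Theorem~\ref{thm:edge}}\label{sec:edge}

We first express the cost exactly through component sizes of random graphs, as Frieze~\cite{frieze} did for the random minimum spanning tree. We then show that, at the loss of a constant, each component may be treated as either a single element or a whole cluster.

Consider the random graph on $a$ vertices in which each edge is \emph{absent} independently with probability $x$. Let $C_a(x)$ be the size of the component of a fixed vertex. Let $\tau_a(x)$ be the probability that two fixed vertices lie in different components, and set $\tau_1(x)=1$.

Fix $i<j$, write $a=n_i\ge b=n_j$, and let $N_{ij}$ be the number of queries between $V_i$ and $V_j$. Then $\Qe-Q_0=\sum_{i<j}(N_{ij}-1)$.

\begin{lemma}\label{lem:exact}
With $x=F_g(z)$, $y=F_r(z)$ and independent $C_a(x),C_b(x)$,
\[
\E N_{ij}=ab\int_0^1\E\big[y^{C_a(x)C_b(x)-1}\big]f_r(z)\,dz .
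\]
\end{lemma}

\begin{proof}
Take $u\in V_i$ and $v\in V_j$, and condition on $w_{uv}=z$. A green pair is skipped only if its ends are already in one group. So when $(u,v)$ is processed, the groups $K_u$ and $K_v$ of $u$ and $v$ are their components in the graph of all green pairs of similarity above $z$. Their sizes are independent copies of $C_a(x)$ and $C_b(x)$.

If no pair of $K_u\times K_v$ has similarity above $z$, no red answer joins these groups, and $(u,v)$ is queried. Suppose some pair of $K_u\times K_v$ has similarity above $z$. That pair was either queried, or skipped because of a red answer between a subset of $K_u$ and a subset of $K_v$. In both cases $(u,v)$ is skipped. The red similarities are independent of $K_u$ and $K_v$, so given these sets, $(u,v)$ is queried with probability $y^{|K_u||K_v|-1}$. Integrate over $z$ and sum over the $ab$ pairs.
\end{proof}

Gilbert~\cite{gilbert} showed that $\tau_a(x)\sim2x^{a-1}$ for fixed $x\in(0,1)$ and large $a$. We need a bound that is uniform in $x$, including the range where the giant component appears.

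\begin{lemma}\label{lem:tau}
For all $a\ge1$ and $x\in[0,1]$, $\tau_a(x)\le10\,x^{a-1}$.
\end{lemma}

\begin{proof}
We may assume $a\ge2$ and $x>0$. Put $d=a-2$. If $x^d\ge1/10$, then $\tau_a(x)\le x\le10x^{a-1}$. So let $x^d=e^{-c}$ with $c>\ln10>2$.

The random graph on $\ell+1$ vertices is connected with probability at most $(1-x^\ell)^\ell$. This follows from the standard exploration process (cf.~\cite{karp}). Fix a root, and give each other vertex $\ell$ independent coins with heads probability $1-x$. Process the discovered vertices one by one, starting at the root. When the $h$th is processed, decide its edge to each undiscovered vertex by that vertex's $h$th coin. In a connected graph every vertex is discovered within $\ell$ steps, so each of the $\ell$ non-root vertices must have a head.

If the two fixed vertices are separated, one of them has a component of size $\ell+1$, with $\ell\le d/2$, that avoids the other. All $(\ell+1)(d+1-\ell)=a-1+\ell(d-\ell)$ edges leaving it are absent. Therefore
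\[
\tau_a(x)\le2x^{a-1}\Big(1+\sum_{1\le\ell\le d/2}T_\ell\Big),\qquad
T_\ell=\binom d\ell\big[(1-x^\ell)x^{d-\ell}\big]^\ell .
\]
Let $\theta=\ell/d\le1/2$. The square bracket equals $e^{-c}(e^{c\theta}-1)$. Stirling's formula \cite[Ch.~10, Lemma~7]{macs} gives
\[
\binom d\ell\le\sqrt{\frac d{2\pi\ell(d-\ell)}}\;\theta^{-\ell}(1-\theta)^{-(d-\ell)},
\]
and the square root is at most $\pi^{-1/2}<0.57$. Hence $T_\ell\le0.57\,g(\theta)^\ell$, where
\[
g(\theta)=e^{-c}\,\frac{e^{c\theta}-1}{\theta}\,e^{\eta(\theta)},\qquad
\eta(\theta)=-\frac{1-\theta}\theta\ln(1-\theta)=1-\sum_{h\ge1}\frac{\theta^h}{h(h+1)} .
\]
On $(0,\frac12]$ we have $\eta'(\theta)\ge-\frac1{2(1-\theta)}\ge-1$. The factor $(e^{c\theta}-1)/\theta=e^{c\theta/2}\cdot2\sinh(c\theta/2)/\theta$ has logarithmic derivative at least $c/2>1$. So $g$ is increasing, and since $e^{-c/2}<10^{-1/2}$,
\[
g(\theta)\le g(\tfrac12)=4e^{-c/2}(1-e^{-c/2})<0.87 .
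\]
Thus $1+\sum T_\ell\le1+0.57\cdot0.87/0.13<5$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\varphi$ be convex and nonincreasing on $\{1,\dots,a\}$. Then
\[
x^{a-1}\varphi(1)+(1-x^{a-1})\varphi(a)\le\E\varphi(C_a(x))\le\tau_a(x)\varphi(1)+(1-\tau_a(x))\varphi(a).
\]
\end{lemma}

\begin{proof}
Let $a\ge2$ and $C=C_a(x)$. The left inequality holds because $\Pr(C=1)=x^{a-1}$ and $\varphi(C)\ge\varphi(a)$. For the right one, convexity gives $\varphi(C)\le\frac{a-C}{a-1}\varphi(1)+\frac{C-1}{a-1}\varphi(a)$, and $\E[a-C]=(a-1)\tau_a(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Fix $z$, and drop the argument $x$ from $C_a$ and $\tau_a$. Put
\[
P(z)=\E\big[y^{C_aC_b-1}\big]-y^{ab-1}.
\]
Since $ab\int y^{ab-1}f_r(z)\,dz=1$, Lemma~\ref{lem:exact} gives
\begin{equation}\label{eq:excess}
\E N_{ij}-1=ab\int_0^1P(z)f_r(z)\,dz .
\end{equation}
Let $D=1-y^{ab-1}$, $A=y^{b-1}-y^{ab-1}$ and $B=y^{a-1}-y^{ab-1}$. For $\alpha,\beta\in[0,1]$ define
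\[
\Psi(\alpha,\beta)=\alpha\beta D+\alpha(1-\beta)A+(1-\alpha)\beta B .
\]
This is the value $P(z)$ would have if $C_a\in\{1,a\}$ and $C_b\in\{1,b\}$ were equal to $1$ with probabilities $\alpha$ and $\beta$. The function $(s,t)\mapsto y^{st-1}$ is convex and nonincreasing in each variable. Applying Lemma~\ref{lem:two} to one variable and then the other yields
\[
\Psi(x^{a-1},x^{b-1})\le P(z)\le\Psi(\tau_a,\tau_b).
\]
As $0\le A,B\le D$, the number $\Psi(\alpha,\beta)$ is at least each of $\alpha\beta D$, $\alpha A$ and $\beta B$, and at most their sum. With Lemma~\ref{lem:tau} we get
\begin{equation}\label{eq:point}
\tfrac13\big(x^{a+b-2}D+x^{a-1}A+x^{b-1}B\big)\le P(z)\le100x^{a+b-2}D+10x^{a-1}A+10x^{b-1}B .
\end{equation}
Now $\int y^{s-1}x^tf_r(z)\,dz=L(s,t)/s$. So the integrals of $x^{a+b-2}D$, $x^{a-1}A$ and $x^{b-1}B$ against $ab\,f_r(z)\,dz$ are the three brackets of $\Delta(a,b)$. Inserting \eqref{eq:point} in \eqref{eq:excess} and summing over $i<j$ proves \eqref{eq:main}.

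Assume from now on that $f_g$ dominates $f_r$, so that $x\le y$. Because $a\ge b$, the right side of \eqref{eq:point} is at most $120\,y^{a-1}x^{b-1}$. Hence $\E N_{ij}\le1+120\,bL(a,b-1)$. Keeping only the event $C_b=1$ in Lemma~\ref{lem:exact} gives $\E N_{ij}\ge bL(a,b-1)$. This proves \eqref{eq:phi}.

Finally, $C_b\ge1$ and $C_a(x)$ is stochastically at least $C_a(y)$, so
\[
\E N_{ij}\le ab\int_0^1\E\big[y^{C_a(y)-1}\big]\,dy .
\]
To evaluate the integral, give the complete graph on $a+1$ vertices independent uniform weights. An edge $uv$ of weight $y$ belongs to the maximum spanning tree exactly when no path of heavier edges joins $u$ to $v$. Equivalently, $v$ has no heavier edge into the component of $u$ formed by heavier edges on the other $a$ vertices. This has probability $\E[y^{C_a(y)-1}]$. The tree contains $a$ of the $\binom{a+1}2$ edges, so by symmetry the integral equals $2/(a+1)$. Thus $\E N_{ij}\le2b$. Since $2\sum_{i<j}n_j\le\sum_{i<j}(n_i+n_j)=(k-1)n$, we obtain \eqref{eq:nk}.
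\end{proof}

\section{Analysis of node ordering: proof of Theorem~\ref{thm:node}}\label{sec:node}

Let $v\in V_j$ and $i\ne j$. While $v$ is inserted, at most one query is made between $v$ and $V_i$. If there is one, we say that $v$ \emph{tries} $V_i$. This happens exactly when some earlier element of $V_i$ is more similar to $v$ than all earlier elements of $V_j$. The number of red queries is the number of pairs $(v,i)$ such that $v$ tries $V_i$.

\medskip\noindent{\bf Part (a).}
In a fixed order, if $v$ is preceded by $s$ elements of $V_i$ and $t$ elements of $V_j$, it tries $V_i$ with probability $L(s,t)\le L(n_i,t)$. As $v$ ranges over $V_j$, $t$ takes each value $0,\dots,n_j-1$ once. This gives the upper bound $\Lambda$. Now insert whole clusters, either in the order $V_1,\dots,V_k$ or in the reverse order. The two expected counts add up to $\Lambda$, so one of them is at least $\Lambda/2$.

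\medskip\noindent{\bf Part (b).}
The position of $v$ now depends on the same scores that decide which clusters it tries. We deal first with the green scores of $v$, and then with the red ones. Fix $v\in V_j$ and let $b=n_j$. For $z\in[0,1]$, let $B_z$ be the event that no $u\in V_j\setminus\{v\}$ has both $S_u>S_v$ and $w_{uv}>z$.

\begin{lemma}\label{lem:local}
$b\Pr(B_z)\le12\sum_{t=0}^{b-1}F_g(z)^t$.
\end{lemma}

\begin{proof}
Put $p=1-F_g(z)$. We may assume $b\ge2$ and $p>0$. Let $r$ be the number of elements of $V_j$ that precede $v$. By symmetry, $r$ is uniform on $\{0,\dots,b-1\}$. Let $g_1>\dots>g_{b-1}$ be the green scores of $v$ in sorted order. The number $J$ of them that exceed $z$ is binomial with parameters $b-1$ and $p$.

Let $\cF$ be generated by this sorted list and by all entries of the matrix other than the green scores of $v$. Then $\cF$ determines $J$, $S_v$, and $S_u'=S_u-w_{uv}$ for each $u\in V_j\setminus\{v\}$. Given $\cF$, the values $g_\ell$ are assigned to $V_j\setminus\{v\}$ by a uniformly random bijection. The element receiving $g_\ell$ precedes $v$ exactly when it belongs to
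\[
A_\ell=\{u\in V_j\setminus\{v\}:S_u'+g_\ell>S_v\}.
\]
These sets are nested: $A_1\supseteq A_2\supseteq\cdots$. With $\alpha_\ell=|A_\ell|/(b-1)$ we have $\E[r\mid\cF]=\sum_\ell\alpha_\ell$.

The event $B_z$ says that $g_\ell$ lands outside $A_\ell$ for every $\ell\le J$. Assign $g_1,g_2,\dots$ in turn. If each of the first $\ell-1$ values has missed its set, then all of $A_\ell$ is still free, so $g_\ell$ lands in $A_\ell$ with probability at least $\alpha_\ell$. Since the $\alpha_\ell$ are nonincreasing,
\[
\Pr(B_z\mid\cF)\le\exp\Big(-\sum_{\ell\le J}\alpha_\ell\Big)
\le\exp\Big(-\frac{J\,\E[r\mid\cF]}{b-1}\Big)
\le\E\big[e^{-Jr/(b-1)}\mid\cF\big].
\]
The last step is Jensen's inequality. By the Chernoff bound, $J<(b-1)p/2$ has probability at most $e^{-(b-1)p/8}$. Splitting on this event gives
\[
b\Pr(B_z)\le be^{-(b-1)p/8}+b\,\E e^{-pr/2}\le\sum_{t=0}^{b-1}\big(e^{-tp/8}+e^{-tp/2}\big).
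\]
For $c\ge1$ we have $e^{-p/c}\ge1-p$ and $1-e^{-p/c}\ge p/(c+1)$. Therefore
\[
\sum_{t=0}^{b-1}e^{-tp/c}=\frac{1-e^{-bp/c}}{1-e^{-p/c}}\le(c+1)\frac{1-(1-p)^b}{p}=(c+1)\sum_{t=0}^{b-1}(1-p)^t .
\]
Apply this with $c=8$ and $c=2$.
\end{proof}

Let $R_1,\dots,R_N$, where $N=n-b$, be the red scores of $v$, and let $X$ be their sum. These scores do not occur in $S_u$ for $u\in V_j\setminus\{v\}$, and they affect $S_v$ only through $X$. Hence $\Pr(B_z\mid R_1,\dots,R_N)=\psi_z(X)$ for a nondecreasing function $\psi_z$ with values in $[0,1]$.

For $i\ne j$ let $T_i=\max_{u\in V_i}w_{uv}$. If $v$ tries $V_i$, then $B_{T_i}$ occurs. Fix $z$ with $q=1-F_r(z)>0$; almost every value of $T_i$ has this property. Given $T_i=z$, one red score equals $z$, another $n_i-1$ are conditioned to lie below $z$, and the rest are unconditioned. So $X$ given $T_i=z$ is stochastically at most $X$ given $R_1>z$.

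Let $M$ be the number of red scores of $v$ above $z$, and let $\mu=Nq$. By the symmetry of $R_1,\dots,R_N$,
\begin{align*}
\Pr(B_z\mid T_i=z)&\le\E[\psi_z(X)\mid R_1>z]=\frac{\E[\psi_z(X)M]}{\mu}\\
&\le3\Pr(B_z)+\frac{\E[M\mathbf 1\{M>3\mu\}]}{\mu}
=3\Pr(B_z)+\Pr(M>3\mu\mid R_1>z).
\end{align*}
Markov's inequality for $2^M$ bounds the last probability by $2^{1-3\mu}(1+q)^{N-1}\le2e^{-\mu}$.

We now average over $T_i$. Its density is at most $n_if_r$, and $\E[F_g(T_i)^t]=L(n_i,t)$. By Lemma~\ref{lem:local},
\[
\Pr(v\text{ tries }V_i)\le\frac{36}{b}\sum_{t=0}^{b-1}L(n_i,t)+2n_i\int_0^1e^{-Nq}\,dq
\le\frac{36}{b}\sum_{t=0}^{b-1}L(n_i,t)+\frac{2n_i}N .
\]
Since $\sum_{i\ne j}n_i=N$, summing over $i$ and $v$ bounds the expected number of red queries by $36\Lambda+2n$. This proves (b).

\medskip\noindent{\bf Part (c).}
Let $i<j$, $a=n_i\ge b=n_j$, $u\in V_i$ and $v\in V_j$. Let $E_{uv}$ be the event that $u$ is the most similar partner of $v$ in $V_i\cup V_j$. For fixed $v$ these events are disjoint, and their probabilities add up to $L(a,b-1)$.

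Condition on $E_{uv}$ and on $w_{uv}$. The sums $S_u-w_{uv}$ and $S_v-w_{uv}$ use disjoint entries, and the conditioning affects only the second, so they are independent. The first consists of $a-1$ green and $n-a-1$ red scores. The second consists of $b-1$ green and $n-b-1$ red scores, still independent, some of them conditioned to lie below $w_{uv}$. As $a\ge b$ and $f_g$ dominates $f_r$, the first sum is stochastically at least the second. Ties have probability zero, so $S_u>S_v$ with conditional probability at least $1/2$. In that case $v$ tries $V_i$. Summing over $u$, $v$ and $i<j$ gives at least $\Phi/2$ red queries in expectation. This completes the proof of Theorem~\ref{thm:node}.\qed

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
We have $m(1-\delta)^{m-1}\le me^{-\epsilon(m-1)}=e^\epsilon$, so \eqref{eq:d2} gives $\E\Qe=O(n)$.

For node ordering, fix $i\ne j$ and $v\in V_j$, and let $U=V_i\cup V_j$. For $u\in U$ write $S_u=Y_u+Z_u$, where $Y_u$ collects the scores from $u$ to $V\setminus U$. The $Y_u$ are independent, identically distributed, and independent of the scores inside $U$. Each is a sum of $m^2-2m$ uniform variables on $[0,1-\epsilon]$. Put $h=m^{2/3}$. By the Berry--Esseen theorem, $Y_u$ falls in any given interval of length $h$ with probability $O(m^{-1/3})$.

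The $Z_u$ have a common mean, and each is a sum of $2m-1$ independent terms in $[0,1]$. By Hoeffding's inequality they all lie within $h/2$ of this mean, except with probability $\xi\le4m\exp(-m^{1/3}/4)$. Define
\[
I=\{u\in V_i:Y_u>Y_v+h\},\qquad I'=\{u\in V_j\setminus\{v\}:Y_u>Y_v-h\}.
\]
Outside the exceptional event, all of $I$ precedes $v$, and every element of $V_j$ that precedes $v$ lies in $I'$. These sets are independent of the scores inside $U$. Hence
\[
\Pr(v\text{ tries }V_i)\ge\E L(|I|,|I'|)-\xi .
\]
For $u\ne v$, the variable $\Pr(Y_u>Y_v\mid Y_v)$ is uniform on $[0,1]$. With probability $1/\ln m$ it lies in $[2/\ln m,3/\ln m]$. Given such a value of $Y_v$, the sizes $|I|$ and $|I'|$ are binomial with means between $(2-o(1))/\epsilon$ and $(3+o(1))/\epsilon$. Let $s=\lceil1/\epsilon\rceil$. By Chebyshev's inequality, $|I|\ge s$ and $|I'|\le4s$ with conditional probability $1-o(1)$. Since $\rho(1/s)\le3\epsilon$, inequality \eqref{eq:Llow} below gives $L(s,4s)\ge(1-1/e)(1-3\epsilon)^{4s}=\Omega(1)$. So $v$ tries $V_i$ with probability $\Omega(1/\log m)$. Summing over the $n(k-1)$ pairs $(v,i)$ gives the bound on $\E\Qn$.

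Finally consider \eqref{eq:oldedge}, and let $\ell_0=\lfloor\epsilon^{-1/2}\rfloor$. If its parameter $s$ is at least $\ell_0$, then $\binom k2s^2=\Omega(k^2/\epsilon)=\Omega(n^{3/2}/\log n)$. Otherwise each inner sum contains all $\ell\in[\ell_0,2\ell_0]$. For these, $\ell L(1,\binom\ell2)=\Omega(1/\ell)$ by \eqref{eq:Ld2}, and the bound is $\Omega(nk)=\Omega(n^{3/2})$.
\end{proof}

\section{Analysis of the worst cluster sizes: proof of Theorem~\ref{thm:worst}}\label{sec:worst}

Let $\Gamma=\max_{1\le b\le m}bL(m,b-1)$, and note that $\Gamma\ge1$. Subadditivity gives $L(s,t)\le\lceil s/m\rceil L(m,t)$. Monotonicity in $t$ gives $bL(m,b-1)\le\lceil b/m\rceil\Gamma$ for every $b\ge1$. Since $\sum_i\lceil n_i/m\rceil\le k+n/m\le3k$,
\[
\Phi\le\sum_{i<j}\lceil n_i/m\rceil\lceil n_j/m\rceil\,\Gamma\le\tfrac92k^2\Gamma .
\]
Conversely, let $b$ attain $\Gamma$. Take $\lfloor k/2\rfloor$ clusters of size $b$, and divide the remaining elements into $\lceil k/2\rceil$ clusters of size at least $m$. Then $\Phi\ge\lfloor k/2\rfloor\lceil k/2\rceil\Gamma$. The first claim follows from \eqref{eq:phi}.

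If $q$ is uniform on $[0,1]$, then $z_q$ has density $f_r$. Hence, for any densities and $s\ge1$,
\begin{equation}\label{eq:Lroc}
L(s,t)=\int_0^1s(1-q)^{s-1}(1-\rho(q))^t\,dq .
\end{equation}
Restricting the integral to $q\le1/s$ gives
\begin{equation}\label{eq:Llow}
L(s,t)\ge(1-1/e)\,(1-\rho(1/s))^t .
\end{equation}

Now let $\rho$ be concave, and put $p=\rho(1/m)\ge1/m$. Then $\rho(q)\ge pmq$ for $q\le1/m$, and $\rho(q)\ge p$ for $q\ge1/m$. By \eqref{eq:Lroc},
\[
bL(m,b-1)\le bm\int_0^{1/m}(1-pmq)^{b-1}dq+b(1-p)^{b-1}\le\frac1p+\sum_{t=0}^{b-1}(1-p)^t\le\frac2p .
\]
For the reverse bound take $b=\lfloor1/p\rfloor$, so that $1/(2p)\le b\le m$. By \eqref{eq:Llow},
\[
L(m,b-1)\ge(1-1/e)(1-1/b)^{b-1}\ge(1-1/e)/e .
\]
Thus $\Gamma=\Theta(1/p)$. Finally $k/n\le1/m\le2k/n$, so concavity gives $\rho(k/n)\le p\le2\rho(k/n)$.\qed

\section{Comparison with published experiments}

We report no new experiments, but the results help to interpret Table~1 of \cite{ms}. The scores there were discretized, so the comparison is only indicative. The synthetic data have $n=1200$ and $k=14$. We use the first fourteen sizes listed there (two of $200$, four of $100$ and eight of $50$), which account for all $1200$ elements. Then $Q_0=1277$.

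For Dist-2 with $\epsilon=1/5$, inequality \eqref{eq:d2} gives
\[
\E\Qe\le1277+120\cdot91\cdot50\cdot(3/4)^{49}<1277.5 .
\]
The reported count for edge ordering is $1277$, against $1506$ for node ordering. Hidden constants were offered in \cite{ms} as a possible reason for such differences. Proposition~\ref{prop:sep} shows that in this model the advantage of edge ordering can grow polynomially with $n$.

For Dist-1, edge ordering was found to use up to about $1.26$ times as many queries as node ordering, and this was linked to the factor $\log\frac nk$ in the earlier bound. By Corollary~\ref{cor:comp}, the ratio of the expected costs is bounded by a constant for all $n$ and $k$.

\section{Appendix: $L(s,t)$ for Dist-1 and Dist-2}

For Dist-1 let $\gamma=(1+\epsilon)/(1-\epsilon)\in[1,3]$. The likelihood ratio is $\gamma$ on $[\frac12,1]$ and $1/\gamma$ on $[0,\frac12)$. So $\rho(q)=\min\{\gamma q,\,1-(1-q)/\gamma\}$, which is concave and at most $3q$. For $a\ge b\ge1$, restricting \eqref{eq:Lroc} to $q\le1/(3a)$ gives
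\begin{equation}\label{eq:Ld1}
L(a,b-1)\ge\frac13\Big(1-\frac1a\Big)^{2(a-1)}\ge\frac1{3e^2}.
\end{equation}

For Dist-2, $z_q=(1-\epsilon)(1-q)$. So $\rho(q)=\min\{1,q+\delta\}$, which is concave and at least $\delta$. From \eqref{eq:Lroc},
\begin{equation}\label{eq:Ld2}
L(s,t)\le(1-\delta)^t,\qquad L(1,t)=\frac{(1-\delta)^{t+1}}{t+1}\quad\text{for }t\ge1 .
\end{equation}
The inequality also holds for $t=0$. The formula for $L(1,t)$ appears in \cite{ms}.

\end{document}
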